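# Minimal Penalties for Delete or Merge Regressors: The Role of the Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delete or merge regressors (DMR) algorithm clusters factor levels by squared t-statistics and chooses among the resulting nested models with an information criterion. It is known to be consistent for a family of linkages, running from complete to single, when the penalty per parameter grows faster than the number $p$ of parameters. We study how far this penalty can be lowered, assuming Gaussian errors, a true model of bounded size, $p\to\infty$ and $p=o(n)$. In a balanced one-way layout whose factor has no effect, the minimal penalty for single linkage is $(\frac12+o(1))\log^2p$, while every other fixed linkage in the family needs at least order $p/\sqrt{\log p}$. With arbitrary group sizes, single linkage needs at most order $\log^4p$, and complete linkage may need $(2/\pi+o(1))p$. Over all full rank designs, any penalty above $(2/\pi+\delta)p$ prevents overfitting for every linkage. A design with two covariates shows that this constant cannot be lowered even for single linkage.

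## 1. Introduction

An information criterion charges a fixed price for each parameter. When the levels of a factor may be merged, one extra parameter buys any of exponentially many splits. A greedy search sees few of them, so the price needed to prevent overfitting depends on the search.

The DMR algorithm of Maj-Kańska, Pokarowski and Prochenka (2015) searches by agglomerative clustering. Its linkage gives weight $b\in[0,1]$ to the smaller of two dissimilarities and weight $1-b$ to the larger. The default is complete linkage, $b=0$, with BIC. Theorem 1 of that paper (arXiv version) proves consistency for every $b$ under one condition,
$$p\prec r_n\prec\min(n,\Delta).$$
Here $r_n$ is the penalty, $\Delta$ measures the signal, and $f_n\prec g_n$ means $f_n=o(g_n)$.

As an example, take a factor without effect that has $L$ levels and $L$ observations on each. The theorem requires $r_n\succ L$ and does not distinguish between linkages. We shall see that, as $L$ grows, BIC wrongly keeps this factor for every $b$. With $r_n=\log^2L$, single linkage removes it and every fixed $b<1$ keeps it.

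The best split of a normal sample into two groups explains asymptotically a fraction $2/\pi$ of its variance. This fact goes back to Cox (1957). It underlies the test of Scott and Knott (1974), and the limit theory is in Hartigan (1978). These results concern the optimal split, which a dendrogram need not contain. Hartigan (1985) contrasts single and complete linkage as estimators of high density regions. Yatracos (2009) studies a cluster index built from normal spacings.

Several later methods also partition factor levels. Stokell, Shah and Tibshirani (2021) use a concave fusion penalty. Behdin et al. (2026) prove exact recovery for a global optimizer that penalizes both nonzero and distinct coefficients. Nowakowski, Pokarowski and Rejchel (2021) obtain consistency under a logarithmic separation condition by thresholding the gaps between sorted estimates. Closest to DMR is the algorithm of Nowakowski et al. (2022), which applies an information criterion to a complete linkage path. Its authors bound the probability of underfitting and leave overfitting open. None of these papers determines the penalty required on the DMR path.

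The table summarizes our results on the minimal penalty, under the assumptions of Section 2. Factors $1+o(1)$ are omitted, and the first two rows refer to a factor without effect.

| Design | Single, $b=1$ | Fixed $0<b<1$ | Complete, $b=0$ |
|---|---|---|---|
| Balanced one-way | $\frac12\log^2p$ | $(*)$ | $(*)$ |
| Worst one-way | between $\frac12\log^2p$ and $O(\log^4p)$ | $(*)$ | $2p/\pi$ |
| Worst full rank | $2p/\pi$ | $(*)$ | $2p/\pi$ |

The entries $(*)$ lie between $c_b\,p/\sqrt{\log p}$ and $2p/\pi$, where $c_b>0$.

Section 2 introduces the models, and Section 3 the algorithm and its critical penalty. The theorems are stated in Section 4 and their consequences in Section 5. The proofs are in the Appendix.

## 2. Feasible models

### 2.1. Definitions

Let $y=X\beta^*+\varepsilon$ with $\varepsilon\sim N(0,I_n)$. The algorithm is scale invariant, so unit variance is no restriction. The $n\times p$ matrix $X$ has full rank. It contains an intercept, continuous variables and dummy columns for factors.

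An *elementary constraint* deletes a continuous variable or equates two levels of a factor. A *feasible model* $M$ is given by a set of such constraints. We write $V_M$ for its space of mean vectors, $|M|=\dim V_M$, and $H_M$ for the projection onto $V_M$. Its residual sum of squares is $RSS_M=\|y-H_My\|^2$.

The full model is $F$, and $T$ is the smallest feasible model with $X\beta^*\in V_T$. Let $\Delta_M$ be the squared distance from $X\beta^*$ to $V_M$. Let $\Delta$ be the minimum of $\Delta_M$ over models given by one false elementary constraint.

Throughout we assume that
$$|T|\text{ is bounded},\qquad p\to\infty,\qquad p\prec n,\qquad \log p\prec\Delta .$$
The abbreviation w.h.p. means "with probability tending to one".

### 2.2. One-way layouts

By a *one-way layout* we mean a design with two predictors:

1. a factor without effect, with $L$ levels and $n_j$ observations on level $j$;
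2. a continuous variable that has a nonzero coefficient and sums to zero within each level.

Thus $p=L+1$ and $|T|=2$. The continuous variable serves only to carry the signal $\Delta$. The layout is *balanced* if all $n_j$ are equal.

**Example 1.** The example of the Introduction is the balanced layout with $n=L^2$. We take $\Delta=n$.

## 3. DMR algorithm and its critical penalty

For fixed $b\in[0,1]$ the algorithm proceeds as follows.

1. Compute the squared t-statistic of every elementary constraint in the full model.
2. Cluster the levels of each factor, starting from these dissimilarities. Repeatedly merge a closest pair $A,B$ and set
$$d(A\cup B,C)=b\min\{d(A,C),d(B,C)\}+(1-b)\max\{d(A,C),d(B,C)\}.$$
The *height* of the merge is $d(A,B)$. Successive heights do not decrease.
3. Sort all heights together with the squared t-statistics of the continuous variables. Imposing the constraints in this order gives a nested path $J$ of models.
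4. Return a minimizer $\widehat T$ of $n\log RSS_M+r_n|M|$ over $J$.

We define the *critical penalty* by
$$\widehat r=\max\left\{\frac{n\log(RSS_T/RSS_M)}{|M|-|T|}:\ M\in J,\ M\supsetneq T\right\},$$
with $\max\emptyset=0$. If $r_n<\widehat r$, then $\widehat T\ne T$. The converse holds in the following sense, by the argument of Maj-Kańska et al. (2015).

**Proposition 1.** *W.h.p. $T\in J$. If $r_n\prec\min(n,\Delta)$, then $\mathbb P(r_n>\widehat r,\ \widehat T\neq T)\to0$.*

The minimal penalty is therefore determined by the size of $\widehat r$.

## 4. Asymptotic properties of the critical penalty

In balanced layouts, single linkage behaves differently from all other members of the family.

**Theorem 1.** *Consider balanced one-way layouts.*

*(a) For $b=1$, $\widehat r/\log^2L\to\frac12$ in probability.*

*(b) For each fixed $b<1$ there is $c_b>0$ such that w.h.p. $\widehat r\ge c_bL/\sqrt{\log L}$.*

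The constant in (a) has an informal explanation. Single linkage cuts the sorted level means at their largest gaps. When $k$ cuts lie in one tail, the deepest has rank about $k\log k$. Each mean beyond it lowers the residual sum of squares by about $2\log(L/k)$. The reduction per cut is thus $2\log k\,\log(L/k)$, which is largest at $k=\sqrt L$.

**Example 1 continued.** The BIC penalty $2\log L$ is w.h.p. below $\widehat r$ for every $b$. The penalty $\log^2L$ gives consistency if and only if $b=1$.

Unequal group sizes cost single linkage at most a power of the logarithm. They can lead complete linkage to an asymptotically optimal split of the noise.

**Theorem 2.**

*(a) For $b=1$ and any one-way layouts, $\widehat r=O_P(\log^4L)$. The bound remains valid if the factor has a bounded number of distinct effects.*

*(b) Let $b=0$. Consider the one-way layout in which $\lceil L^{3/4}\rceil$ levels have $c\lceil\log^2L\rceil$ observations each and the others have $c$, where $c\to\infty$ at any rate. Then $\widehat r/p\to2/\pi$ in probability.*

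For a general design, let $q_1\ge q_2$ be the two largest numbers of columns of $X$ belonging to a single predictor. Take $q_2=0$ if there is only one predictor. Put
$$\Lambda=\max\left\{\frac{2q_1}\pi,\ \frac{q_1+q_2}2\right\}\le\min\left\{q_1,\ \frac{2p}\pi\right\}.$$

**Theorem 3.**

*(a) For any designs, any $b$ and any $\delta>0$, w.h.p.*
$$\widehat r\le(1+\delta)\Lambda+C\log p,$$
*where $C$ depends only on $\delta$ and on the bound for $|T|$.*

*(b) Let $b=1$. There are designs with one factor without effect, two continuous variables and $\Delta=n$ such that, for every $\delta>0$,*
$$\liminf\mathbb P\big(\widehat r\ge(2/\pi-\delta)p\big)\ge\tfrac12 .$$
*In these designs $n/p$ may tend to infinity at any rate.*

The covariates in (b) connect the levels within each tail before the largest gap near zero is closed. The last merge then joins the positive and negative halves of the noise.

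## 5. Consequences for model selection

### 5.1. The penalty

Proposition 1 and Theorems 2(b) and 3 identify the best replacement for the condition $p\prec r_n$.

**Corollary 1.** *If $\liminf r_n/p>2/\pi$ and $r_n\prec\min(n,\Delta)$, then DMR is consistent for every design and every $b$. If $\limsup r_n/p<2/\pi$, then complete linkage fails w.h.p. on the layout of Theorem 2(b), and single linkage fails with probability at least $\frac12-o(1)$ on the design of Theorem 3(b).*

### 5.2. The signal

A better choice of penalty does not avoid these lower bounds.

**Corollary 2.** *Consider one-way layouts for which w.h.p. $\widehat r\ge a_L$. If $\Delta\le(1-\delta)a_L$ for a fixed $\delta>0$, then w.h.p. $T$ lies on the path but no value of the penalty selects it. This includes penalties that depend on the data.*

For instance, take the layout of Theorem 2(b) with $\Delta=L/2$. No penalty makes complete linkage select $T$, while single linkage with $r_n=\log^5L$ is consistent.

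### 5.3. BIC

Let $r_n=\log n$ and $\Delta\succ\log n$. The theorems give the following.

- BIC is consistent for all designs and linkages if $\limsup p/\log n<\pi/2$. With complete linkage it fails on the layout of Theorem 2(b) if $\liminf p/\log n>\pi/2$.
- In balanced one-way layouts with fixed $b<1$, it fails if $L\succ\log n\sqrt{\log\log n}$.
- In balanced one-way layouts with $b=1$, it is consistent if $\limsup\log L/\sqrt{2\log n}<1$. It fails if the lower limit of this ratio exceeds one.

## 6. Discussion

Uniformly over designs, the penalty in the consistency theorem for DMR can be lowered to $(2/\pi+\delta)p$ and no further, at either end of the linkage family. In one-way layouts a polylogarithmic penalty is enough, but only for single linkage.

Our lower bounds concern selection by an information criterion. They are not minimax bounds: the proof of Proposition 1 shows that cutting the path at a suitable height works as soon as $\Delta\succ\log p$. The design of Theorem 3(b) is very badly conditioned, and we make no such claim for well-conditioned designs.

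Two gaps remain. We have not determined the exact order of the entries $(*)$ in the table. Nor do we know whether $\log^4L$ in Theorem 2(a) can be replaced by $\log^2L$.

## Appendix A. Preliminaries

We write $\ell=\log L$. The letter $C$ denotes constants that may change from line to line.

A 1-Lipschitz function of a standard normal vector has variance at most one. It deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$ (Boucheron, Lugosi and Massart, 2013). In particular,
$$\mathbb P\big(\chi^2_d>(\sqrt d+x)^2\big)\le e^{-x^2/2}.\tag{1}$$

Let $\Psi=-\log(1-\Phi)$, and let $\lambda=\Psi'$ be the normal hazard rate. It is increasing and satisfies $x\le\lambda(x)\le x_++1$. Also $\Psi(x)\ge x^2/2$ for $x\geq0$, and $\Psi(x)\sim x^2/2$ as $x\to\infty$.

### A.1. Gains

For $M\supseteq T$ define the *gain*
$$G_M=RSS_T-RSS_M=\|H_M\varepsilon\|^2-\|H_T\varepsilon\|^2 .$$
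The quantity $\log(RSS_T/RSS_M)$ lies between $G_M/RSS_T$ and $G_M/RSS_F$. Both denominators are $(1+o_P(1))n$, so
$$\widehat r=(1+o_P(1))\max_{M\in J,\ M\supsetneq T}\frac{G_M}{|M|-|T|}.\tag{2}$$

In a one-way layout write $n_j=cw_j$, with $w_j=1$ in the balanced case. Let $x_j$ be $\sqrt c$ times the mean error on level $j$. The $x_j$ are independent $N(0,1/w_j)$. Up to a common factor, which does not affect the dendrogram, the absolute t-statistics are
$$D_{ij}=|x_i-x_j|/\rho_{ij},\qquad\rho_{ij}^2=1/w_i+1/w_j .$$

If $T\in J$, the models in (2) correspond to the partitions $\Pi$ in the dendrogram that have $k+1\ge2$ blocks. For these, $|M|-|T|=k$. The gain $G(\Pi)$ equals
$$Q(\Pi)=\sum_{B\in\Pi}\frac{(\sum_{j\in B}w_jx_j)^2}{\sum_{j\in B}w_j}$$
minus a $\chi_1^2$ variable that does not depend on $\Pi$.

### A.2. Proofs of Proposition 1 and Corollary 2

**Proof of Proposition 1.** Let $M$ be given by one elementary constraint. Up to a common factor, its absolute t-statistic is $|\sqrt{\Delta_M}+Z_M|$ with $Z_M\sim N(0,1)$. There are at most $p^2$ constraints, so $\max|Z_M|=O_P(\sqrt{\log p})=o_P(\sqrt\Delta)$. Hence w.h.p. every true constraint has a smaller statistic than every false one.

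The dissimilarity of two clusters lies between the smallest and largest dissimilarities of pairs drawn from them. All true constraints are therefore imposed first, and $T\in J$.

If $M\subsetneq T$, then $M$ satisfies a false constraint and $\Delta_M\ge\Delta$. W.h.p., for all such $M$,
$$RSS_M-RSS_T\ge(\sqrt\Delta-\|H_T\varepsilon\|)^2\ge\Delta/2,\qquad RSS_T\le2n .$$
So $n\log(RSS_M/RSS_T)\ge n\log(1+\Delta/(4n))\succ|T|r_n$, and $T$ beats all smaller models. If $r_n>\widehat r$, it also beats all larger models on the path. ∎

**Proof of Corollary 2.** The path ends with the intercept-only model $M_0$. A penalty $r$ can select $T$ only if
$$\widehat r\le r\le n\log\frac{RSS_{M_0}}{RSS_T}\le\frac{n(\sqrt\Delta+O_P(1))^2}{RSS_T}=(1+o_P(1))\Delta .$$
W.h.p. no $r$ satisfies this. ∎

## Appendix B. Proof of Theorem 1

### B.1. Normal spacings

Order the sample as $x_{(1)}>\dots>x_{(L)}$. Put $g_i=x_{(i)}-x_{(i+1)}$ and $\lambda_i=\lambda(x_{(i)})$. The single linkage partition with $k+1$ blocks cuts at the $k$ largest gaps.

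By the representation of Rényi (1953), the variables
$$E_i=i\big(\Psi(x_{(i)})-\Psi(x_{(i+1)})\big)\quad(i<L),\qquad E_L=L\Psi(x_{(L)})$$
are independent standard exponentials. Monotonicity of $\lambda$ gives
$$\frac{E_i}{i\lambda_i}\le g_i\le\frac{E_i}{i\lambda_{i+1}}.\tag{3}$$
Since $\Psi(x_{(i)})=\sum_{j\ge i}E_j/j$, Kolmogorov's inequality gives
$$\max_i|\Psi(x_{(i)})-\log(L/i)|=O_P(1).\tag{4}$$

Fix $\delta\in(0,1/4)$. The following statements hold w.h.p.

- **(E1)** For all $i$, $x_{(i)}\le\sqrt{2\log(L/i)+2\log\ell}$. For $i\le L/2$, $x_{(i+1)}\ge-1/4$, and hence $\lambda_{i+1}\ge\max\{1/2,|x_{(i+1)}|\}$.
- **(E2)** For all $i\ge\ell^{3/4}$, $E_i\le(1+\delta)\log i$ and $E_1+\dots+E_i\le2i$.
- **(E3)** For every integer $s\in[\ell^{1/5},\delta L]$, at least $(1-2\delta)s$ indices $j\in[\delta s,s/\delta]$ satisfy $E_j\ge j/s$.

Statement (E1) follows from (4) and the convergence of the sample median. Statement (E2) follows from a union bound and the strong law. The count in (E3) is a sum of independent indicators with mean $(e^{-\delta}-e^{-1/\delta})s+O(1)$, and $e^{-\delta}-e^{-1/\delta}>1-2\delta$. By Hoeffding's inequality its failure probability is exponentially small in $s$, so it can be summed over $s$.

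For $i\le L/2$ let
$$S_i=\sum_{j\le i}x_{(j)}^2,\qquad K_i=\#\{j\le i:g_j\ge g_i\},\qquad S_0=K_0=0 .$$

**Lemma 1.** *W.h.p., for all $i\le L/2$,*
$$S_i\le\frac{1+2\delta}{1-2\delta}\cdot\frac{\ell^2}2\,K_i ,$$
*and $K_i\ge i/(12\ell^{3/2})$ whenever $i\ge\ell^{3/4}$.*

*Proof.* Assume (E1)–(E3) and let $L$ be large. If $1\le i<\ell^{3/4}$, then $S_i\le3\ell^{7/4}$ and $K_i\ge1$, which suffices. For $i\ge\ell^{3/4}$ put
$$m_i=1+\sqrt{2\log(L/i)+6\log\ell},\qquad s=\left\lfloor\frac{i\lambda_{i+1}}{(1+\delta)m_i\log i}\right\rfloor .$$
By (E1), $\lambda_j\le m_i\le2\sqrt\ell$ for $j\ge i/\ell^2$. Hence
$$\frac{i}{6\sqrt\ell\log i}\le s\le\frac i{\log i}.$$
So (E3) applies to $s$, and $[\delta s,s/\delta]\subseteq[i/\ell^2,i]$. By (3) and (E2), each $j$ counted in (E3) satisfies
$$g_j\ge\frac1{sm_i}\ge\frac{(1+\delta)\log i}{i\lambda_{i+1}}\ge g_i .$$
Thus $K_i\ge(1-2\delta)s$, which gives the second claim.

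Since $x\le\Psi'(x)$, we have $x_{(j)}^2-x_{(i+1)}^2\le2\big(\Psi(x_{(j)})-\Psi(x_{(i+1)})\big)$ for $j\le i$. Summing over $j$ yields
$$S_i\le ix_{(i+1)}^2+2\sum_{j\le i}E_j\le i(\lambda_{i+1}^2+4)\le i\lambda_{i+1}(m_i+8).$$
Both $s$ and $m_i$ tend to infinity uniformly in $i$. Therefore
$$\frac{S_i}{K_i}\le\frac{1+\delta+o(1)}{1-2\delta}\cdot2\log i\,(\ell+3\log\ell-\log i)\le\frac{1+\delta+o(1)}{1-2\delta}\cdot\frac{(\ell+3\log\ell)^2}2 .$$
This proves the first claim. ∎

**Proof of Theorem 1(a).** *Upper bound.* Apply Lemma 1 to the sample and to its negative, marking the latter by primes. Take a partition in the dendrogram with $k\ge1$ cuts. Let $i$ be the largest index of a cut not exceeding $L/2$, or zero if there is none. Define $i'$ in the same way from the other end.

If $\max(i,i')\ge L/\ell^{1/4}$, then $k\ge L/(12\ell^{7/4})$ by Lemma 1. Since w.h.p. $G\le\sum x_j^2\le2L$, we get $G/k\le24\ell^{7/4}$.

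Otherwise $k\ge K_i+K'_{i'}$, and the middle block has $L-i-i'\ge L/2$ elements. By the Cauchy–Schwarz inequality,
$$G\le S_i+S'_{i'}+\frac4L\Big[\Big(\sum_jx_j\Big)^2+(i+i')(S_i+S'_{i'})\Big]=(1+o(1))(S_i+S'_{i'})+O_P(1),$$
uniformly over these partitions. Lemma 1 now gives
$$\max G/k\le\Big(\frac{1+2\delta}{1-2\delta}+o_P(1)\Big)\frac{\ell^2}2 .$$

*Lower bound.* Let $s=\sqrt L$, and cut at all gaps of size at least $1/(s\sqrt\ell)$. By (4), both $x_{(j)}$ and $\lambda_j$ equal $(1+o_P(1))\sqrt\ell$ uniformly for $s\le j\le2s\ell^2$.

By (3) and monotonicity of $\lambda$, w.h.p. a cut at $j\le s\ell^2$ requires $E_j\ge(1-\delta)j/s$. The number of such indices has mean and variance at most $s/(1-\delta)$. A cut at $s\ell^2<j\le L/2$ requires $E_j\ge\ell^{3/2}/2$, which (E2) excludes. Counting both ends, w.h.p. $k\le2(1+2\delta)s$.

Put $j_0=(1-\delta)s\log s$. For $j\in[j_0,j_0+s]$, the events $\{E_j\ge(1+\delta)j/s\}$ are independent and have probability at least $e^{-2}s^{-1+\delta^2}$. W.h.p. one of them occurs, and by (3) it produces a cut. The blocks above this cut contribute to $Q$ at least
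$$j_0\,x_{(\lceil j_0+s\rceil)}^2=(1-\delta+o_P(1))\,s\ell^2/2 .$$
The same holds at the other end, so
$$\frac Gk\ge\frac{1-\delta+o_P(1)}{1+2\delta}\cdot\frac{\ell^2}2 .$$
Since $\delta$ is arbitrary, (2) completes the proof. ∎

### B.2. Lengths of clusters when $b<1$

We call a cluster an *interval* if it consists of consecutive points of the sorted sample. We write $A<B$ if $A$ lies entirely to the left of $B$.

**Lemma 2.** *Cluster distinct real numbers with $d_{ij}=(x_i-x_j)^2$ and a fixed $b<1$. Then all clusters are intervals. A cluster formed at height $h$ has length at most $K\sqrt h$, where $K$ depends only on $b$.*

*Proof.* Put $a=1-b$. To each cluster $A$ attach two probability measures $\mu_A^+,\mu_A^-$ on $A$. For a singleton both are the point mass. When $A<B$ merge, set
$$\mu^+_{A\cup B}=a\mu_A^++b\mu_B^+,\qquad\mu^-_{A\cup B}=b\mu_A^-+a\mu_B^- .$$
For clusters $A<B$ from any stages define
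$$e(A,B)=\iint(y-x)^2\,d\mu_A^+(x)\,d\mu_B^-(y).$$

If $A<B<C$, then $e(A,C)>\max\{e(A,B),e(B,C)\}$. Suppose the current clusters are intervals and $d=e$ on them. Then a closest pair is adjacent, and the update of $d$ agrees with that of the measures. By induction, both properties hold at all stages.

For $A<B<C<D$ we also have
$$e(A,D)\ge e(A,B)+e(C,D),\tag{5}$$
because $(y'-x)^2\ge(y-x)^2+(y'-x')^2$ whenever $x<y<x'<y'$.

Take a cluster formed at height $h$. Let $A_0\subset\dots\subset A_s$ be the successive clusters that contain its leftmost point, ending with the cluster itself. Write $A_i=A_{i-1}\cup B_i$, formed at height $h_i$. Then $A_{i-1}<B_i$ and $h_s=h$.

Consider the stage just before $A_i$ is formed, for $i\le s-2$. All current dissimilarities are at least $h_i$. The height $h_{i+2}=e(A_{i+1},B_{i+2})$ is a convex combination of them. It puts total weight $a^2$ on pairs $(A_{i-1},D)$ with $D\subseteq B_{i+2}$. At least two current clusters lie between the members of such a pair, so its dissimilarity is at least $2h_i$ by (5). Hence
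$$h_{i+2}\ge(1+a^2)h_i .$$
Moreover, for $1\le i<s$,
$$h_{i+1}\ge a\,e(A_{i-1},B_{i+1})\ge a(\max A_i-\max A_{i-1})^2 .$$
The length of $A_{s-1}$ is therefore at most
$$a^{-1/2}\sum_{i=2}^s\sqrt{h_i}\le\frac{2a^{-1/2}}{1-(1+a^2)^{-1/2}}\sqrt h .$$
By symmetry the same bound holds for $B_s$. The gap between $A_{s-1}$ and $B_s$ is at most $\sqrt h$. ∎

**Proof of Theorem 1(b).** Perform all merges of height at most $K^{-2}$, on the scale of Lemma 2. Every block then has length at most one. The within-block sum of squares is at most $L/4$, so $G\ge(3/4+o_P(1))L$.

The union of two adjacent blocks has length greater than $1/K$, and w.h.p. the sample range is at most $3\sqrt\ell$. Hence $k\le6K\sqrt\ell$. By (2), w.h.p. $\widehat r\ge L/(9K\sqrt\ell)$. ∎

## Appendix C. Proof of Theorem 2

### C.1. Covering by random intervals

**Proof of Theorem 2(a).** Let $\Pi(\tau)$ be the partition into components of the graph with edges $\{D_{ij}\le\tau\}$. The $D_{ij}$ are almost surely distinct, so every partition in the dendrogram has this form.

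Put $s_j=w_j^{-1/2}$ and $I_j(\tau)=(x_j-\tau s_j,x_j+\tau s_j)$. Since $(s_i+s_j)/2\le\rho_{ij}<s_i+s_j$,
$$I_i(\tau/2)\cap I_j(\tau/2)\ne\emptyset\ \Longrightarrow\ D_{ij}\le\tau\ \Longrightarrow\ I_i(\tau)\cap I_j(\tau)\ne\emptyset .\tag{6}$$

For $Z\sim N(0,1)$, $u\ge0$ and $\tau\le\ell^{-1/2}$ we have
$$\frac\tau4\,\mathbb P(|Z|>u)\le\mathbb P(|Z-u|<\tau)\le C\tau\sqrt\ell\,\mathbb P(|Z|>u)+L^{-2}.\tag{7}$$
The lower bound follows from $\mathbb P(Z<u+\tau\mid Z>u)\ge1-e^{-\lambda(0)\tau}\ge\tau/2$. For the upper bound, if $u\le3\sqrt\ell$, the density on $(u-\tau,u+\tau)$ is at most $e^3\lambda(u)(1-\Phi(u))$. If $u>3\sqrt\ell$, the probability is at most $L^{-2}$.

Let $N(\xi)=\sum_j\mathbb P(|x_j|>\xi)$. It decreases continuously from $L$ to $0$. Let $\mu$ run over the powers of two in $[1,L]$, and put $\tau_\mu=1/(\mu\ell^2)$.

*Step 1: w.h.p. $G(\Pi(\tau_\mu))\le C\mu\ell^4$ for all $\mu$.* We first show that one block contains all but at most $48\mu\ell^3$ levels. This is trivial if $24\mu\ell^3\ge L$. Otherwise choose $\xi$ with $N(\xi)=24\mu\ell^3$.

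By (7), every $x\in[-\xi,\xi]$ satisfies $\sum_j\mathbb P(x\in I_j(\tau_\mu/2))\ge3\ell$. So $x$ is uncovered with probability at most $eL^{-3}$, even if one specified interval is removed. If $[-\xi,\xi]$ is not covered, its leftmost uncovered point is $-\xi$ or the right endpoint of some interval. Conditioning on that interval bounds the probability of this event by $e(L+1)L^{-3}$.

If $[-\xi,\xi]$ is covered, then by (6) all levels with $|x_j|\le\xi$ lie in one block. By Chernoff's bound, the other levels number at most $48\mu\ell^3$, except with probability $e^{-8\mu\ell^3}$. These failure probabilities sum over $\mu$ to $o(1)$.

A fixed partition into $i$ singletons and one further block has gain $\chi^2_i$, and there are at most $L^i$ such partitions. By (1), w.h.p. all of them have gain at most $9i\ell$, for every $i\ge1$. Coarsening a partition does not increase its gain, so Step 1 follows.

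*Step 2: $\Pi(\tau_\mu)$ has at least $\mu/8$ blocks, except with probability $e^{-\mu/8}+C\ell^{-3/2}$.* Now choose $\xi$ with $N(\xi)=\mu$, and call $j$ *outer* if $|x_j|>\xi$. There are at least $\mu/2$ outer levels, except with probability $e^{-\mu/8}$.

For an outer level $j$, take the endpoint of $I_j(\tau_\mu)$ farther from zero. By (7), given $x_j$, it lies in another interval with probability at most $C\tau_\mu\sqrt\ell\,\mu+1/L\le C\ell^{-3/2}$. By Markov's inequality, at most $\mu/4$ of these endpoints are covered, except with probability $C\ell^{-3/2}$. The union of the intervals then has at least $\mu/4$ boundary points, hence at least $\mu/8$ components. Step 2 follows from (6).

*Step 3.* Given $\delta>0$, choose a power of two $\mu_0\ge16$ with $\sum_{\mu\ge\mu_0}e^{-\mu/8}<\delta$. There are $O(\ell)$ values of $\mu$. So the conclusions of both steps hold for all $\mu\ge\mu_0$ with probability at least $1-\delta-o(1)$.

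Let $\Pi(\tau)$ have $k+1\ge2$ blocks. If $\tau\ge\tau_{\mu_0}$, then $G/k\le C\mu_0\ell^4$. Otherwise take the largest $\mu$ with $\tau<\tau_\mu$. Step 2 gives $k\ge\mu/16$. Also $G\le C\mu\ell^4$, because either $\tau\ge\tau_{2\mu}$ with $2\mu\le L$, or $2\mu>L$ and $G\le9L\ell$. Thus $\max G/k=O_P(\ell^4)$, and (2) applies.

Finally, let the levels form a bounded number of groups with equal effects. If $T\in J$, each group is clustered separately until $T$ is reached. Both $G$ and $k$ are sums over the groups, so $G/k$ is at most the largest ratio within a group. A group of $L'$ levels has maximal ratio $O_P(1+\log^4L')$. ∎

### C.2. Interval clusters and central splits

Single and complete linkage are invariant under increasing transformations of the dissimilarities. We may therefore run them on $D_{ij}$.

**Lemma 3.** *Let the $x_j$ be distinct and $D_{ij}=|x_i-x_j|/\rho_{ij}$. All clusters are intervals in each of the following cases:*

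*(i) single linkage, when $\rho$ satisfies the strict triangle inequality;*

*(ii) complete linkage, when $\rho_{ij}=\sqrt{v_i+v_j}$ with all $v_j>0$.*

*Proof.* Suppose the current clusters are intervals, $A<B<C$, and $A,C$ are a closest pair, at dissimilarity $\tau$. We derive a contradiction.

(i) Choose $i\in A$ and $k\in C$ with $D_{ik}=\tau$, and any $j\in B$. Then $x_k-x_i\ge\tau(\rho_{ij}+\rho_{jk})>\tau\rho_{ik}$, which is impossible.

(ii) Choose $i\in A$, $j,j'\in B$ and $k\in C$ with $D_{ij}\ge\tau$ and $D_{j'k}\ge\tau$. We have $D_{ik}\le\tau$. Since $x_k-x_i>x_j-x_i$, this forces $v_k>v_j$. Similarly $v_i>v_{j'}$.

The cluster $B$ is a singleton or was formed earlier, so $x_j-x_{j'}\le\tau\sqrt{v_j+v_{j'}}$. By strict concavity of the square root,
$$x_k-x_i\ge\tau\Big(\sqrt{v_i+v_j}+\sqrt{v_{j'}+v_k}-\sqrt{v_j+v_{j'}}\Big)>\tau\sqrt{v_i+v_k}.$$
This contradicts $D_{ik}\le\tau$. ∎

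In both of our constructions a level is either *light*, with $w_j=1$, or *heavy*, with $w_j=w>1$. The heavy levels have total weight $o(L)$. Let $z_j\sim N(0,1/w_j)$ be $\sqrt c$ times the mean error on level $j$.

Call a two-block partition *$\theta$-central* if one block contains all light levels with $z_j\ge\theta$ and the other contains all light levels with $z_j\le-\theta$.

**Lemma 4.** *If $\theta\to0$, every model $M$ obtained from $T$ by a $\theta$-central split satisfies $G_M\ge(2/\pi+o_P(1))L$, uniformly over such splits.*

*Proof.* Give the first block the sign $\sigma_j=1$ and the second the sign $\sigma_j=-1$. The vector equal to $\sigma_j$ on level $j$ lies in $V_M$. Hence
$$\|H_M\varepsilon\|^2\ge\Big(\sum_jw_j\sigma_jz_j\Big)^2\Big/\sum_jw_j .$$
Here $\sum w_j=(1+o(1))L$, and
$$\sum_jw_j\sigma_jz_j\ge\sum_{\rm light}|z_j|-2\theta L-\sum_{\rm heavy}w|z_j|=\big(\sqrt{2/\pi}+o_P(1)\big)L .$$
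Finally, $\|H_T\varepsilon\|^2=O_P(1)$. ∎

**Proof of Theorem 2(b).** Here $x_j=z_j$, and there are $m=\lceil L^{3/4}\rceil$ heavy levels of weight $w=\lceil\ell^2\rceil$. Let $u^-$ and $u^+$ be the smallest and largest of their values $x_j$. Then
$$u^\pm=\pm(1+o_P(1))\sqrt{2\log m/w}=O_P(\ell^{-1/2}).$$
The dissimilarity $D$ between these two levels is $(1+o_P(1))\sqrt{3\ell}$. Also $\max_j|x_j|=(1+o_P(1))\sqrt{2\ell}$.

Consider the merge that first places $u^-$ and $u^+$ in one cluster. By Lemma 3(ii) it joins adjacent intervals $A<B$. Its height is at least $(1+o_P(1))\sqrt{3\ell}$.

A current cluster to the right of $B$ would contain only light levels. Its dissimilarity from $B$ would be at most $\max_jx_j-u^-=(1+o_P(1))\sqrt{2\ell}$, so $A,B$ would not be a closest pair. W.h.p. there is no such cluster, and likewise none to the left of $A$.

This merge is therefore the last one. The cut between $A$ and $B$ lies in $[u^-,u^+]$, so w.h.p. the two-block partition is $\ell^{-1/4}$-central. Lemma 4 and (2) give the lower bound. The upper bound is Theorem 3(a), whose proof is independent of this one. ∎

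## Appendix D. Proof of Theorem 3

### D.1. A bound for all supermodels

We use the optimal two-point quantization of the normal law (Cox, 1957; Max, 1960). For $Z\sim N(0,1)$ and all real $u,v$,
$$\mathbb E\min\{(Z-u)^2,(Z-v)^2\}\ge\kappa:=1-2/\pi .\tag{8}$$

**Proof of Theorem 3(a).** We bound $G_M/k$ for all feasible $M\supsetneq T$, where $k=|M|-|T|$.

*The case $k\ge2$.* The model $M$ differs from $T$ in at most $k$ predictors, which can be chosen in at most $p^k$ ways. Adding all their columns to $T$ raises the dimension by at most
$$q_1+(k-1)q_2\le k(q_1+q_2)/2\le k\Lambda .$$
Apply (1) with $x=2\sqrt{k\log p}$ and take a union bound. W.h.p. $G_M/k\le(\sqrt\Lambda+2\sqrt{\log p})^2$ for all these models.

*The case $k=1$.* If $M$ adds a continuous variable, the same argument gives $G_M\le(1+2\sqrt{\log p})^2$. Otherwise $V_M=V_T+\mathbb R\mathbf 1_S$, where $\mathbf 1_S$ indicates a set $S$ of levels of one factor. Fix this factor, with $L\le p$ levels, and put $t=|T|$.

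Let $P$ be the projection onto the span of its $L$ level indicators. Identify this span with $\mathbb R^L$ through the normalized indicators. Then $\zeta=P\varepsilon$ is standard normal, and the subspace $\mathcal E=PV_T$ has dimension at most $t$.

An element of $V_M$ has the form $\nu+a\mathbf 1_S$ with $\nu\in V_T$. The $j$th coordinate of its projection is $u_j$ or $v_j$, where $u=P\nu$ and $v=P(\nu+a\mathbf 1)$ both lie in $\mathcal E$. Its remaining component lies in $(I-P)V_T$. Since $\|H_M\varepsilon\|^2=\|\varepsilon\|^2-\operatorname{dist}(\varepsilon,V_M)^2$, we obtain
$$G_M\le\|\zeta\|^2-\inf_{u,v\in\mathcal E}R(u,v)^2+Y,\tag{9}$$
where
$$R(u,v)^2=\sum_j\min\{(\zeta_j-u_j)^2,(\zeta_j-v_j)^2\}.$$
The variable $Y$ is chi-squared with at most $t$ degrees of freedom and does not depend on $S$.

For fixed $u,v\in\mathbb R^L$, $R(u,v)$ is the distance from $\zeta$ to a finite set, so it is 1-Lipschitz. By (8), $\mathbb ER^2\ge\kappa L$, and hence $\mathbb ER\ge\sqrt{\kappa L}-1$. Thus
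$$\mathbb P\big(R(u,v)<\sqrt{\kappa L}-1-x\big)\le e^{-x^2/2}.\tag{10}$$

To make (10) uniform, clip the coordinates of $u$ and $v$ to $[-p,p]$ and round them down to multiples of $1/p$. If $\|\zeta\|\le p$, this increases $R$ by at most one.

The rounded version of $u\in\mathcal E$ is determined by which of the inequalities $u_j\ge i/p$ hold, for $j\le L$ and $|i|\le p^2$. In dimension $t$, a list of $N$ linear inequalities has at most $(N+1)^t$ truth patterns. So there are at most $p^{4t}$ rounded vectors and $p^{8t}$ pairs.

Take $x=\sqrt{(16t+4)\log p}$. Apply (10) to all rounded pairs and all factors, and apply (1) to $\|\zeta\|^2$ and $Y$. W.h.p. (9) then gives, for every split,
$$G_M\le(\sqrt L+x)^2-(\sqrt{\kappa L}-2-x)_+^2+(\sqrt t+x)^2\le\frac{2L}\pi+C\big(\sqrt{L\log p}+\log p\big).$$
Since $2L/\pi\le\Lambda+1$, the claim follows from (2) and the inequality between arithmetic and geometric means. ∎

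### D.2. Two concentric polygons

Let $m$ be a multiple of four. Draw $m$ equally spaced rays from the origin of $\mathbb R^2$, and mark the points at distances $1$ and $1+\eta$ on each.

For $\gamma\in\mathbb R^2\setminus\{0\}$, let $\alpha\in[0,\pi/m]$ be the angle between the line $\gamma^\perp$ and the nearest ray. Put
$$\tau_0=\|\gamma\|\sin\alpha,\qquad D^\infty(a,a')=\frac{|\langle a-a',\gamma\rangle|}{\|a-a'\|}.$$
Call a marked point $a$ *upper* if $\langle a,\gamma\rangle>0$ and *lower* if $\langle a,\gamma\rangle<0$.

Suppose that $0<\alpha<\pi/m$. After a rotation and possibly a reflection, $\gamma$ points upwards and the upper rays have angles $\phi_i=\alpha+2\pi i/m$ for $0\le i<m/2$. Every upper point satisfies
$$\langle a,\gamma\rangle\ge\tau_0\|a\|,\quad\text{with equality only on ray }0.\tag{11}$$

**Lemma 5.** *Let $\pi/(2m)<\alpha<\pi/m$. For all sufficiently small $\eta>0$, the graph on the upper points with edges $\{D^\infty<\tau_0\}$ is connected. The same holds for the lower points.*

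*Proof.* Let $u_i$ be the unit vector on ray $i$. For $i\ne j$,
$$D^\infty(u_i,u_j)=\|\gamma\|\,\big|\cos\big(\alpha+\pi(i+j)/m\big)\big| .$$
If $i+j=m/2-1$, this equals $\|\gamma\|\sin(\pi/m-\alpha)<\tau_0$. So for small $\eta$, the four points on rays $i$ and $m/2-1-i$ form a connected set $\mathcal C_i$, for $0\le i<m/4$. These sets partition the upper points.

Now let $1\le i<m/4$ and $j=m/2-i$. Then $D^\infty(u_i,u_j)=\tau_0$ and $\sin\phi_i>\sin\phi_j>0$. Replace $u_j$ by $(1+\eta)u_j$. For small $\eta$ the numerator of $D^\infty$ decreases. The denominator increases, because
$$\|u_i-(1+\eta)u_j\|^2=(1+\eta)\|u_i-u_j\|^2+\eta^2 .$$
This gives an edge from $\mathcal C_i$ to $\mathcal C_{i-1}$. The lower points are the negatives of the upper ones. ∎

**Proof of Theorem 3(b).**

*The design.* Put $m=4\lceil L/\sqrt\ell\rceil$ and $w=\lceil\ell^{1/4}\rceil$, and let $c\to\infty$. Take $2m$ heavy levels with $cw$ observations each and $L-2m$ light levels with $c$ observations each. Then $mw=o(L)$ and $n=(1+o(1))cL$. Label the heavy levels by the $2m$ marked points $a_j$, and give the light levels the label $a_j=0$.

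Let $U$ be an $n\times2$ matrix whose columns sum to zero within each level and which satisfies $U^TU=nI_2$. For an observation on level $j$, the two continuous variables equal its row of $U$ minus $\Gamma\sqrt{n/c}\;a_j^T$. The deterministic numbers $\eta$ and $\Gamma$ are chosen below. Both coefficients equal one, and the factor has no effect. The design has full rank, with $p=L+2$, $|T|=3$ and $\Delta=n$.

The vector $\gamma=U^T\varepsilon/\sqrt n$ is $N(0,I_2)$ and independent of the $z_j$. The estimated slopes have error $\gamma/\sqrt n$. After centring and scaling by $\sqrt c$, the estimated level effects are
$$x_j=z_j+\Gamma\langle a_j,\gamma\rangle .$$
The absolute t-statistics are proportional to $D_{ij}=|x_i-x_j|/\rho_{ij}$, where
$$\rho_{ij}^2=\operatorname{Var}(x_i-x_j)=1/w_i+1/w_j+\Gamma^2\|a_i-a_j\|^2 .$$
The covariance matrix of $(x_j)$ is nonsingular, so $\rho$ satisfies the strict triangle inequality.

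The law of $(z,\gamma)$ does not depend on $\eta$ or $\Gamma$. For fixed $(z,\gamma)$ with $\langle a_i-a_j,\gamma\rangle>0$, as $\Gamma\to\infty$,
$$D_{ij}=D^\infty(a_i,a_j)+\frac{z_i-z_j}{\Gamma\|a_i-a_j\|}+O(\Gamma^{-2}).\tag{12}$$

*A good event.* The angle $\alpha$ is uniform on $[0,\pi/m]$. For each $L$, choose $\eta$ so small that $\pi/(2m)<\alpha<\pi/m$ and the conclusion of Lemma 5 hold together with probability at least $1/2-1/L$.

Put $\theta=w^{-1/4}$. The following hold w.h.p.

- **(F1)** The four heavy levels on ray $0$ and on the opposite ray have $|z_j|<\theta$.
- **(F2)** $\tau_0\le\ell/(2L)$.
- **(F3)** Some interval $I\subset(-\theta,\theta)$ of length $\ell/L$ contains no light $z_j$.

For (F1), these four variables have standard deviation $\theta^2$ given $\gamma$. For (F2), use $\tau_0\le\pi\|\gamma\|/m$. For (F3), there are at least $\theta L/\ell$ disjoint candidate intervals. Each is empty with probability at least $(1-0.4\ell/L)^L\ge L^{-1/2}$. These events are pairwise negatively correlated, so Chebyshev's inequality applies.

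Let $\mathcal G$ be the intersection of all these events. Its probability is at least $1/2-o(1)$.

*The last merge.* Fix $(z,\gamma)\in\mathcal G$, and join two levels if $D_{ij}\le\tau_0-2\theta/\Gamma$. For all sufficiently large $\Gamma$, this graph has the following properties.

1. The upper heavy levels are connected, and so are the lower ones. This is Lemma 5.
2. A light level with $z_j\ge3\theta$ is joined to the inner heavy level on ray $0$, by (12) and (F1). Symmetrically, one with $z_j\le-3\theta$ is joined to a lower heavy level.
3. No light level with $z_j\le\theta$ is joined to an upper heavy level. Off ray $0$, (11) gives $D^\infty>\tau_0$. On ray $0$, the coefficient of $1/\Gamma$ in (12) exceeds $-2\theta$. Symmetrically, no light level with $z_j\ge-\theta$ is joined to a lower heavy level.
4. No upper heavy level is joined to a lower one. By (11) and the triangle inequality, $D^\infty\ge\tau_0$, with equality only between ray $0$ and its opposite. In that case the coefficient of $1/\Gamma$ in (12) exceeds $-\theta$.
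5. No two light levels on opposite sides of $I$ are joined, since $D_{ij}\ge\ell/(\sqrt2L)>\tau_0$.

By properties 3–5, no edge leaves the set formed by the upper heavy levels and the light levels above $I$. The upper and lower heavy levels thus lie in two different components. By property 2, these components contain the light levels with $z_j\ge3\theta$ and with $z_j\le-3\theta$, respectively. For large $\Gamma$ they also contain the largest and the smallest $x_j$, respectively.

The components form a stage of the single linkage dendrogram, so they refine its two-block partition. By Lemma 3(i), that partition separates the largest $x_j$ from the smallest. It is therefore $3\theta$-central.

For each $L$, this conclusion holds at almost every point of $\mathcal G$ for all large $\Gamma$. We can thus choose a deterministic $\Gamma$ for which it holds with probability at least $\mathbb P(\mathcal G)-1/L$. By Proposition 1, w.h.p. $T\in J$, so the path contains the model with this split and both continuous variables. Lemma 4 and (2) complete the proof. ∎
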